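\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}

\def\grad{\nabla}
\def\fhat{\hat f}
\def\Wt{\widetilde W}
\def\R{\mathbb R}
\def\ind{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{A tight lower bound for iterative parameter mixing\\ based on nonlinear local functional approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to save communication in distributed learning is to let each node minimize a local approximation of the objective and to mix the minimizers. We ask how fast any such scheme can be when it uses the Nonlinear approximation of FADL \citep{fadl}, which is also the local problem of DANE without a proximal term. The losses are general smooth convex functions, not necessarily those of a linear classifier. For every large condition number $\kappa$ and every even number of nodes, we construct a high dimensional problem on which every method that forms linear combinations of the exact local minimizers needs $\Omega(\kappa\log(1/\epsilon))$ rounds to reach relative error $\epsilon$. The combinations may use the whole history and may be chosen with full knowledge of the problem. FADL with equal weights attains this bound, so it is optimal in the class, and no momentum or subspace search improves its worst case order. The best earlier bound that we know to cover the class has order $\sqrt\kappa\log(1/\epsilon)$. Our bound persists for local solutions of inverse polynomial accuracy if the mixing weights are polynomially bounded. For such weights, accurate local minimization makes the best possible dependence on $\kappa$ quadratically worse than it is with a single local gradient step.
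\end{abstract}

\section{Introduction}
\label{intro}

When training data is spread over many machines, the number of communication rounds often decides the training time. A popular response is {\it iterative parameter mixing} (IPM) \citep{mcdonald2010}. In each round every node works for a long time on a problem of its own, and a master combines the resulting weight vectors into the next iterate. It is important to know what can be gained by combining them more cleverly.

We study this question for the minimization of
\begin{equation}
f(w)=\frac1P\sum_{p=1}^P f_p(w),
\label{risk}
\end{equation}
where $f_p$ is held by node $p$, is $\sigma$-strongly convex and has an $L$-Lipschitz gradient. Let $\kappa=L/\sigma$. Given the iterate $w$, node $p$ minimizes
\begin{equation}
\fhat_p(v;w)=f_p(v)+\big(\grad f(w)-\grad f_p(w)\big)\cdot(v-w)
\label{local}
\end{equation}
over $v$. This is the Nonlinear approximation in the FADL method of \citet{fadl}. It is also the local problem of DANE \citep{dane} with gradient multiplier one and proximal parameter zero.

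FADL averages the local solutions and then does a line search. Its authors prove a global linear rate, which corresponds to $O(\kappa^4\log(1/\epsilon))$ rounds, and point out that this estimate is pessimistic. Bounds of order $\kappa\log(1/\epsilon)$ were later obtained for related methods with proximal terms or small local steps \citep{reddi2016,scaffold,fedlin}. Accelerated gradient descent needs only $O(\sqrt\kappa\log(1/\epsilon))$ rounds \citep{nesterov2004}. This raises our first question. {\bf Q1.} {\it Can some rule for mixing the minimizers of (\ref{local}) reach the accelerated rate?}

There are good reasons to expect that one can. For quadratic $f_p$, mixing can reproduce a preconditioned conjugate gradient method; see Appendix A. \citet{yuan2020} add heavy ball momentum to a proximal form of DANE and prove acceleration for quadratics and, for general functions, near the solution. \citet{khaled2025} analyze Nesterov momentum at the master for local SGD. On the side of lower bounds, \citet{arjevani2015} show that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed by a broad class of methods that includes ours. Their example is quadratic, and no quadratic example can give more.

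The motivation for FADL is that extra work in the nodes should pay for itself in saved rounds. So we also ask: {\bf Q2.} {\it Can solving (\ref{local}) accurately increase the number of rounds, even when the mixing rule is allowed to adapt to it?}

The paper answers Q1 negatively and Q2 positively. Its contributions are as follows. First, and mainly, for large $\kappa$, even $P$ and high dimension, we prove that every rule for linearly combining the exact minimizers of (\ref{local}) needs $\Omega(\kappa\log(1/\epsilon))$ rounds (Theorem 5). One fixed problem defeats all rules, although a single gradient step with exact line search solves it. Second, a short argument shows that FADL with equal weights needs only $O(\kappa\log(1/\epsilon))$ rounds (Theorem 1). For this approximation, therefore, the exponent $4$ can be lowered to $1$ and no further, whatever replaces the averaging and the line search. Third, we extend the lower bound to approximate local solutions when the mixing weights are bounded (Theorem 6), and to all deterministic masters that see local minimizers and function values on their span, but no gradients (Theorem 7).

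Our example uses general convex losses. The convergence theory of \citet{fadl} needs no more than this, but their application is to linear classifiers, and we do not claim the lower bound for that subclass. Section~\ref{general} defines the methods and Section~\ref{lower} gives the construction. Section~\ref{disc} discusses related results and what is left open, and Section~\ref{conc} concludes.

\section{Basic mixing method}
\label{general}

We make one assumption on the problem.

\head{A1.} Each $f_p:\R^m\to\R$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient.

\medskip
In regularized risk minimization, $f_p(w)=\frac\sigma2\|w\|^2+PL_p(w)$, where $L_p$ is the convex loss of node $p$. Let $w^\star$ be the minimizer of $f$, $f^\star=f(w^\star)$ and
\[
T_p(w)=\arg\min_v\fhat_p(v;w).
\]
The {\it relative error} of $w$ is $(f(w)-f^\star)/(f(0)-f^\star)$.

\begin{algorithm2e}[ht]
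\caption{General IPM method for $f$\label{IPM}}
Set $w^0=0$\;
\For{$r=0,1,\ldots$}{
1. Send $w^r$ and $g^r=\grad f(w^r)$ to the nodes\;
2. Each node $p$ minimizes $\fhat_p(\cdot\,;w^r)$ and returns its solution $w_p^r$\;
3. Choose real weights $\gamma^r_{k,p}$ and set $w^{r+1}=\sum_{k\le r}\sum_p\gamma^r_{k,p}w_p^k$\;
}
\end{algorithm2e}

Algorithm~\ref{IPM} describes the class of methods. One pass through its loop is a {\it round}. The weights may have any sign, may be random, and may depend on $f_1,\ldots,f_P$ in any way. We charge nothing for finding them. The class thus contains arbitrary step size schedules, heavy ball and Nesterov momentum, Anderson mixing, and exact minimization of $f$ over the span of all local solutions received so far. The quality of step 2 is measured by a number $\delta\in[0,1)$.

\head{A2.} With $\fhat_p=\fhat_p(\cdot\,;w^r)$, we have $\fhat_p(w_p^r)-\min\fhat_p\le\delta\,(\fhat_p(w^r)-\min\fhat_p)$ for all $p$ and $r$.

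\medskip
Exact minimization, $w_p^r=T_p(w^r)$, is the case $\delta=0$. FADL with equal weights is the instance of Algorithm~\ref{IPM} that sets $d^r=\frac1P\sum_pw_p^r-w^r$ and $w^{r+1}=w^r+td^r$, where $t>0$ satisfies the Armijo--Wolfe conditions
\begin{equation}
f(w^{r+1})\le f(w^r)+\alpha t\,g^r\cdot d^r,\qquad g^{r+1}\cdot d^r\ge\beta\,g^r\cdot d^r
\label{aw}
\end{equation}
for fixed $0<\alpha<\beta<1$.

\head{Theorem 1.} Under A1 and A2, FADL with the approximation (\ref{local}) and equal weights satisfies
\[
f(w^{r+1})-f^\star\le\Big(1-\frac{2\alpha(1-\beta)(1-\delta)}{\kappa}\Big)\,(f(w^r)-f^\star).
\]

All proofs are in Appendix B. The proof of Theorem 1 is a routine model decrease argument. It keeps the line search estimate of \citet{fadl}, and replaces their angle condition by the fact that the $\fhat_p$ average to $f$. We include it to show that the bound of the next section is tight.

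\section{Lower bound}
\label{lower}

We build the example for $P=2$. For any even $P$, each of the two functions is given to half of the nodes; this changes neither $f$ nor the local problems.

\subsection{Our approach}

The usual route to a lower bound is a chain-like function whose gradient reveals one new coordinate per round \citep{nesterov2004,arjevani2015}. That route ends at $\sqrt\kappa$, because the bound it gives also applies to accelerated gradient descent. We need a problem whose local minimizers reveal far less than its gradient does.

The point $T_p(w)$ is the solution $v$ of
\begin{equation}
\grad f_p(v)=\grad f_p(w)-\grad f(w).
\label{opt}
\end{equation}
We use two features of the right side. A term that is common to all nodes cancels from it. Also, it is the gradient of a {\it difference} of convex functions. We can therefore put into it a nonconvex chain of the kind that \citet{carmon2020} use to make stationary points hard to find. As long as the chain is unfinished, its gradient has a sizable entry in a coordinate that has been reached or is next in line.

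Each node is made nearly flat in such a coordinate, so its minimizer lands far from $w^\star$. The only term that pulls on the unreached coordinates is common to the nodes, and is switched off at points that far away. Hence the local minimizer leaves those coordinates at zero. The work lies in keeping each $f_p$ convex while terms are switched off, and in making the argument hold at every point the master can form. We use two blocks of variables, $w=(x,y)$. Node 1 is flat in $x$ and node 2 is flat in $y$.

\subsection{Choosing $f_p$}
\label{subsec:choose}

\noindent{\bf The link.} Fix nondecreasing $C^\infty$ functions $\Psi,\Phi:\R\to[0,\infty)$ as follows. We have $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. We have $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $(-2,2)$. Following the pattern of \citet{carmon2020}, put
\[
c(a,b)=\nu\,\big[\Psi(a)\Phi(b)-\Psi(-a)\Phi(-b)\big].
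\]
Write $c_1,c_2$ for the partial derivatives of $c$. For a small enough absolute constant $\nu>0$, which we now fix, the following hold.
\begin{itemize}
\item[(C1)] $|c|\le1$, \ $0\le c_1,c_2\le\frac16$ \ and \ $\|\grad^2c\|\le\frac12$.
\item[(C2)] $c_1=c_2=0$ if $|a|\le\frac12$. Also, $c_2=\nu$ if $|a|\ge1$ and $|b|\le1$.
\item[(C3)] $c_1=0$ if $|a|\ge2$. Also, $c_2=0$ if $|b|\ge2$.
\end{itemize}
We use four more absolute constants:
\[
\tau=\nu/16,\qquad \Gamma=164/\tau^2,\qquad K=13+\tau\Gamma,\qquad F=4K+2.
\]

\head{Scalar pieces.} Let $\rho(s)=\int_0^s\min\{1,\max\{0,t\}\}\,dt$. Thus $\rho'=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$. For $0\le a<b$, let $h_{a,b}$ be the even $C^1$ function that vanishes at $0$ and has second derivative $1$ where $a<|s|<b$ and $0$ elsewhere. Put $u_\pm(s)=\rho(\pm s-3)$ and $u=u_++u_-$, and define
\begin{align*}
\omega&=h_{\tau,2}-(2-\tau)u, & \eta(s)&=-2s+2u_+(s)-2u_-(s),\\
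\ell^x&=h_{0,\tau}+3\tau u+4u_-, & \ell^y&=h_{0,2}+Fh_{2,3}+3u.
\end{align*}
The function $u$ vanishes on $[-3,3]$, and $(u')^2\le2u$. Both $\omega$ and $\eta$ are constant on $[4,\infty)$ and on $(-\infty,-4]$. Moreover $0\le\omega\le5$, $|\eta|\le7$ and $|\omega'|,|\eta'|\le2$.

\head{Scales.} Take integers $N\ge2$ and $R\ge1$. Later $N$ will be proportional to $\kappa$, and $R$ will be the number of rounds. Set
\[
n=R+N,\qquad q=1-\frac1N,\qquad s_j=q^j,\qquad \lambda=\frac{\tau^2}{6N}.
\]
For $x,y\in\R^n$ write $\xi_j=x_j/s_j$ and $\zeta_j=y_j/s_j$, with $\xi_0=\zeta_0=1$. For $1\le j\le n+N$ let
\[
U_j=\frac{\tau}{Ns_j}\sum_{i\le\min(j,n)}s_i\,u(\xi_i),\qquad
V_j=\frac{\tau}{Ns_j}\sum_{i\le\min(j,n)}s_i\,u(\zeta_i).
\]
These measure, at scale $j$, how far out the first $j$ coordinates are. Note that $0\le U_{j-1}\le qU_j$, and likewise for $V$.

\head{Switches.} Define
\begin{align*}
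X^1_j&=2+c(\xi_{j-1},\xi_j)-U_j, & X^3_j&=25+\eta(\xi_j)+\eta(\zeta_j)-U_j-V_j,\\
X^2_j&=4+\omega(\xi_j)-U_j, & X^4_j&=(4/\tau)U_j+(\Gamma+1)V_j-\Gamma,
\end{align*}
and $\theta^k_j=\rho'(X^k_j)\in[0,1]$. The bounds on $c$, $\omega$ and $\eta$ give
\begin{equation}
\begin{array}{c|l|l}
k&\theta_j^k=1\text{ if}&\theta_j^k=0\text{ if}\\ \hline
1&U_j=0&U_j\ge3\\
2&U_j\le3&U_j\ge9\\
3&U_j+V_j\le10&U_j+V_j\ge39\\
4&V_j\ge1&V_j=0\text{ and }U_j\le41/\tau
\end{array}
\label{switch}
\end{equation}
The first switch carries the chain, and the second carries the curvature that makes up for its nonconvexity. The third is symmetric in $x$ and $y$ and carries the common pull. The third also offsets the concave part of $\omega$ on the positive axis; the fourth takes over this job when $y$ is large.

\head{The functions.} Let
\begin{equation}
G(x,y)=\sum_{j=1}^ns_j^2\Big[\sum_{k=1}^3\rho(X_j^k)+\ell^x(\xi_j)+\ell^y(\zeta_j)-c(\zeta_{j-1},\zeta_j)\Big]+\sum_{j=1}^{n+N}s_j^2\rho(X_j^4),
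\label{G}
\end{equation}
and
\begin{equation}
f_1(w)=\frac\lambda2\|w\|^2+G(x,y),\qquad f_2(w)=\frac\lambda2\|w\|^2+G(y,x).
\label{hard}
\end{equation}

\subsection{Lower bound theory}

For $0\le r\le n$ define a subspace and a slab around it:
\[
W_r=\{w:\ \xi_j=\zeta_j=0\ \ \forall j>r\},\qquad
\Wt_r=\{w:\ |\xi_j|,|\zeta_j|\le\tau\ \ \forall j>r\}.
\]
The first lemma shows that (\ref{hard}) has condition number $O(N)$.

\head{Lemma 2.} $G$ is convex, and $\grad G$ is Lipschitz with an absolute constant $L_0$.

\medskip
The next lemma is the heart of the matter. It places no restriction on the first $r$ coordinates of either block.

\head{Lemma 3.} If $r<n$ and $w\in\Wt_r$, then $T_1(w)$ and $T_2(w)$ lie in $W_{r+1}$.

\medskip
The chains of the two nodes cancel near the solution, and $f$ is very simple there.

\head{Lemma 4.} On the box $\{|\xi_j|,|\zeta_j|\le2\ \forall j\}$, which contains $0$ and $w^\star$, we have $f(w)=f^\star+\frac{1+\lambda}2\|w-w^\star\|^2$. For $r\le R$, every point of $\Wt_r$ has relative error at least $\frac12q^{2r}$.

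\medskip
Together these give the main result. From here on, $C$ denotes one sufficiently large absolute constant.

\head{Theorem 5.} Let $\kappa=L/\sigma\ge C$, let $P$ be even and let $R\ge1$. There is a problem satisfying A1, in dimension $m\le2(R+\kappa)$, on which every run of Algorithm~\ref{IPM} with exact local minimization satisfies
\begin{equation}
f(w^r)-f^\star\ \ge\ \tfrac12\,e^{-Cr/\kappa}\,(f(0)-f^\star)\ >\ 0\qquad\text{for all }r\le R.
\label{main}
\end{equation}
On the same problem, one gradient step from $0$ with exact line search reaches $w^\star$.

\medskip
Given $\epsilon\le\frac14$, take $R=\lceil\frac\kappa C\log\frac1{2\epsilon}\rceil$. Then relative error $\epsilon$ requires at least $\frac\kappa C\log\frac1{2\epsilon}$ rounds. With Theorem 1, the dimension-free round complexity of the class is $\Theta(\kappa\log(1/\epsilon))$. This settles {\bf Q1}. Since Lemma 3 holds on all of $W_r$, the bound is unchanged if the master sends out many mixed points in each round, or uses separate weights for each coordinate.

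\subsection{Approximate local minimization}

In practice the local solver is stopped early. With unrestricted weights the master could magnify its errors and extract the gradient from them. Bounded weights prevent this. By Lemma 3, a small error in the unreached coordinates has no effect on those coordinates in the next round, so errors do not build up. Flat regions of this kind are a known device for making chains robust \citep{woodworth2016,carmon2020}.

\head{Theorem 6.} Consider the problem of Theorem 5. Suppose that $\sum_{k,p}|\gamma^r_{k,p}|\le B$ for all $r<R$, where $B\ge1$, and that A2 holds with
\[
\delta\le\frac{e^{-CR/\kappa}}{C\kappa^4B^4}.
\]
Then (\ref{main}) holds, whichever local solver is used.

\medskip
For the value of $R$ chosen above, $\delta\le\epsilon/(2C\kappa^4B^4)$ is enough. Averaging with steps in $[0,1]$ has $B=1$. Nesterov extrapolation between two successive averages, with coefficient in $[0,1]$, has $B\le3$.

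\subsection{Connections with black-box methods}

The restriction to linear combinations can be replaced by a restriction on information. A {\it black-box master} may send out any point $w^r\in\R^m$. After round $r$ it knows the points $T_p(w^k)$ for $k\le r$, and the values of $f$ on the span of these points and of $w^0,\ldots,w^r$. It is not shown the gradients that the nodes use to set up (\ref{local}).

\head{Theorem 7.} Let $\kappa$, $P$ and $R$ be as in Theorem 5, and let $m\ge3R+2\kappa+1$. For every deterministic black-box master there is a problem on $\R^m$ that satisfies A1 and on which (\ref{main}) holds.

\medskip
This follows from Lemmas 2--4 by the resisting oracle technique of \citet{nemirovski1983}.

\subsection{Computation-communication tradeoff}
\label{tradeoff}

Suppose each node applies $\hat k$ gradient steps of size $1/L$ to (\ref{local}), starting from $w^r$. Consider the best mixing rule with $B\le3$. If $\hat k=1$, it needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds on every problem satisfying A1. If $\hat k\ge\kappa\log(162\,C\kappa^4/\epsilon)$, it needs $\Omega(\kappa\log(1/\epsilon))$ rounds on the problem of Theorem 5. Appendix A gives the details. So more local work can cost a factor $\sqrt\kappa$ in worst case communication, and no bounded mixing rule recovers the loss. This settles {\bf Q2}.

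\section{Discussion}
\label{disc}

Several distributed methods combine heavy local work with an accelerated rate, and each of them leaves our class in a visible way. The dual method of \citet{scaman2017} also minimizes $f_p$ plus a linear term exactly. Its linear terms, however, are updated from round to round, and are not those given by gradient consistency at a single point. ProxSkip \citep{proxskip} maintains such terms too, and limits the local work. The accelerated S-DANE of \citet{jiang2024} adds a proximal term and lets the master step along gradients. Our results show that some such change is necessary. A better outer optimizer alone is not enough.

Among lower bounds, that of \citet{arjevani2015} is the closest in setting. It covers more methods than ours, and for that reason cannot exceed order $\sqrt\kappa$. The closest in spirit is that of \citet{dragomir2022}, who show that Bregman gradient methods cannot be accelerated under relative smoothness alone. Equation (\ref{opt}) is a Bregman step with kernel $f_p$. Their result does not assume a bound on the Euclidean condition number, whereas under A1 acceleration is possible and we show that mixing cannot achieve it. \citet{tovmasyan2026} prove sharp lower bounds for SCAFFOLD with constant local step sizes; these concern specified updates and outputs, and not arbitrary mixing.

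Our results have limits. They are worst case statements about general convex losses that may differ greatly between nodes. The constant $C$ is very large, and we have not tried to reduce it. We do not know whether the bound holds for the losses of linear classifiers, for randomly partitioned data, for the other approximations of \citet{fadl}, or when a small proximal term is added to (\ref{local}).

\section{Conclusion}
\label{conc}

We have determined the worst case round complexity of mixing the exact minimizers of the Nonlinear approximation, for general smooth and strongly convex local functions on an even number of nodes. It is $\Theta(\kappa\log(1/\epsilon))$ in high dimension. The plain averaging and line search of FADL already attain it. To do better, a method must change the local problem, stop solving it accurately, or use more than its solutions.

\begin{thebibliography}{99}

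\bibitem[Arjevani and Shamir(2015)]{arjevani2015}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NIPS}, 2015.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.

\bibitem[Dragomir et~al.(2022)]{dragomir2022}
R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Mathematical Programming}, 2022.

\bibitem[Jiang et~al.(2024)]{jiang2024}
X.~Jiang, A.~Rodomanov, and S.~U. Stich. Stabilized proximal-point methods for federated optimization. \emph{arXiv:2407.07084}, 2024.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.

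\bibitem[Khaled et~al.(2025)]{khaled2025}
A.~Khaled, S.~Kale, A.~Douillard, C.~Jin, R.~Fergus, and M.~Zaheer. Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration. \emph{arXiv:2509.10439}, 2025.

\bibitem[Mahajan et~al.(2013)]{fadl}
D.~Mahajan, N.~Agrawal, S.~S. Keerthi, S.~Sellamanickam, and L.~Bottou. An efficient distributed learning algorithm based on effective local functional approximations. \emph{arXiv:1310.8418}, 2013 (revised version).

\bibitem[McDonald et~al.(2010)]{mcdonald2010}
R.~McDonald, K.~Hall, and G.~Mann. Distributed training strategies for the structured perceptron. \emph{HLT-NAACL}, 2010.

\bibitem[Mishchenko et~al.(2022)]{proxskip}
K.~Mishchenko, G.~Malinovsky, S.~U. Stich, and P.~Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! \emph{ICML}, 2022.

\bibitem[Mitra et~al.(2021)]{fedlin}
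A.~Mitra, R.~Jaafar, G.~J. Pappas, and H.~Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. \emph{NeurIPS}, 2021.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Reddi et~al.(2016)]{reddi2016}
S.~J. Reddi, J.~Kone\v{c}n\'y, P.~Richt\'arik, B.~P\'oczos, and A.~Smola. AIDE: Fast and communication efficient distributed optimization. \emph{arXiv:1608.06879}, 2016.

\bibitem[Scaman et~al.(2017)]{scaman2017}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.

\bibitem[Shamir et~al.(2014)]{dane}
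O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.

\bibitem[Tovmasyan et~al.(2026)]{tovmasyan2026}
Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. \emph{arXiv:2610.35663}, 2026.

\bibitem[Woodworth and Srebro(2016)]{woodworth2016}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.

\bibitem[Yuan and Li(2020)]{yuan2020}
X.-T. Yuan and P.~Li. On convergence of distributed approximate Newton methods: Globalization, sharper bounds and beyond. \emph{JMLR}, 2020.

\end{thebibliography}

\appendix

\section*{Appendix A: Complexity analysis}

We verify the comparisons made in Section~\ref{intro} and Subsection~\ref{tradeoff}. The first two rest on classical results.

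\head{Quadratic functions.} Let $f_p$ have constant Hessian $H_p$. Put $H=\frac1P\sum_pH_p$ and $M=\frac1P\sum_pH_p^{-1}$. Then $\frac1P\sum_pT_p(w)=w-M\grad f(w)$. Operator convexity of the inverse gives $H^{-1}\preceq M$, and A1 gives $M\preceq I/\sigma\preceq\kappa H^{-1}$. So the eigenvalues of $MH$ lie in $[1,\kappa]$. Minimizing $f$ over the span of the averages received so far is the conjugate gradient method with preconditioner $M$. It needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds.

\head{One local step.} If $\hat k=1$, every node returns $v^{r+1}=w^r-g^r/L$. With $v^0=0$, the rule
\[
w^{r+1}=v^{r+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(v^{r+1}-v^r)
\]
has $B\le3$. It is the accelerated gradient method, for which $v^r$ has relative error at most $2(1-\kappa^{-1/2})^r$ \citep[Section 2.2]{nesterov2004}. In the last round the master takes $v^{r+1}$ itself.

\head{Many local steps.} A gradient step of size $1/L$ reduces the gap in $\fhat_p$ by a factor $1-1/\kappa$ or better. So A2 holds with $\delta=e^{-\hat k/\kappa}$. For $R=\lceil\frac\kappa C\log\frac1{2\epsilon}\rceil$ and $\kappa\ge C$ we have $e^{-CR/\kappa}\ge2\epsilon/e\ge\epsilon/2$. Hence Theorem 6 applies once $\hat k\ge\kappa\log(2C\kappa^4B^4/\epsilon)$.

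\section*{Appendix B: Proofs}

\subsection*{Proof of the result in Section~\ref{general}}

\noindent{\bf Proof of Theorem 1.} Write $w=w^r$, $g=g^r$, $d=d^r$, $d_p=w_p^r-w$ and $\Delta=f(w)-f^\star$. We may assume $\Delta>0$. Since $\grad\fhat_p(w)=g$, strong convexity and A2 give
\[
-g\cdot d_p\ \ge\ \fhat_p(w)-\fhat_p(w_p^r)+\frac\sigma2\|d_p\|^2\ \ge\ (1-\delta)\big(\fhat_p(w)-\fhat_p(w^\star)\big)+\frac\sigma2\|d_p\|^2.
\]
Average over $p$, and use $\frac1P\sum_p\fhat_p=f$ and the convexity of $\|\cdot\|^2$:
\[
-g\cdot d\ \ge\ (1-\delta)\Delta+\frac\sigma2\|d\|^2\ \ge\ \sqrt{2\sigma(1-\delta)\Delta}\;\|d\|.
\]
In particular $d\ne0$. The second condition in (\ref{aw}) and A1 give $(1-\beta)(-g\cdot d)\le Lt\|d\|^2$. The first condition then yields
\[
f(w)-f(w^{r+1})\ \ge\ \alpha(1-\beta)\frac{(g\cdot d)^2}{L\|d\|^2}\ \ge\ \frac{2\alpha(1-\beta)(1-\delta)}\kappa\,\Delta.
\]

\subsection*{Proofs of the results in Section~\ref{lower}}

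We first collect the derivatives of $G$. Terms that mention coordinate $n+1$ are to be omitted. For $i\le\min(j,n)$,
\begin{equation}
s_j^2\frac{\partial U_j}{\partial x_i}=\tau u'(\xi_i)\frac{s_j}N,\qquad
s_j^2\frac{\partial^2U_j}{\partial x_i^2}=\tau u''(\xi_i)\frac{s_j}{Ns_i},
\label{dU}
\end{equation}
and the mixed second derivatives vanish. The same holds for $V_j$ and $y$. Since $q^N\le1/e$,
\begin{equation}
\frac12\le\sum_{j=i}^{n+N}\frac{s_j}{Ns_i}\le1\qquad\text{for }i\le n.
\label{geo}
\end{equation}

\head{Lemma 8.} At every point,
\begin{equation}
\Big|\frac1{s_i}\frac{\partial G}{\partial x_i}\Big|\le K,\qquad
\Big|\frac1{s_i}\frac{\partial G}{\partial y_i}-Fh_{2,3}'(\zeta_i)\Big|\le K.
\label{force}
\end{equation}
If $|\xi_i|\le2$, then
\begin{equation}
\frac1{s_i}\frac{\partial G}{\partial x_i}=h_{0,\tau}'(\xi_i)+\theta_i^2h_{\tau,2}'(\xi_i)-2\theta_i^3+\theta_i^1c_2(\xi_{i-1},\xi_i)+q^2\theta^1_{i+1}c_1(\xi_i,\xi_{i+1}).
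\label{dx}
\end{equation}
If $|\zeta_i|\le3$, then
\begin{equation}
\frac1{s_i}\frac{\partial G}{\partial y_i}=h_{0,2}'(\zeta_i)+Fh_{2,3}'(\zeta_i)-2\theta_i^3-c_2(\zeta_{i-1},\zeta_i)-q^2c_1(\zeta_i,\zeta_{i+1}).
\label{dy}
\end{equation}

\head{Proof.} On $[-3,3]$ we have $u_\pm'=0$ and $\eta'=-2$. Differentiating (\ref{G}) then gives (\ref{dx}) and (\ref{dy}).

For (\ref{force}) we bound each contribution in absolute value and in units of $s_i$, using (\ref{dU}) and (\ref{geo}). In the $x_i$ derivative, the two links contribute at most $\frac13$, the functions $\omega$ and $\eta$ at most $2$ each, and $\ell^x$ at most $4+4\tau$. The $U_j$ contribute at most $3\tau$ through the first three switches and at most $4$ through the fourth. Since $\tau\le1/96$, the total is below $13$. In the $y_i$ derivative, the links contribute at most $\frac13$, $\eta$ at most $2$, $h_{0,2}+3u$ at most $5$, and the $V_j$ at most $\tau+\tau(\Gamma+1)$. The total is below $K$.

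\head{Proof of Lemma 2.} $G$ is $C^1$ with a locally Lipschitz gradient. By mollification, it is enough to show that $0\preceq\grad^2G\preceq L_0I$ almost everywhere. For each switch $X$, almost everywhere,
\[
\grad^2\rho(X)=\rho'(X)\grad^2X+\ind_{\{0<X<1\}}\grad X\grad X^T.
\]
Accordingly, write $\grad^2G=D+J+S$. Here $S\succeq0$ collects the rank one terms, $J$ collects the second derivatives of the links, and the remainder $D$ is diagonal.

{\it The diagonal part.} By (\ref{dU}) and (\ref{geo}), the terms $-U_j$ in the first three switches contribute at least $-3\tau u''(\xi_i)$ to the entry of $D$ at $x_i$. The term $3\tau u$ in $\ell^x$ offsets this. With all functions evaluated at $\xi_i$, we get
\begin{equation}
D_{x_i}\ge h_{0,\tau}''+\theta_i^2h_{\tau,2}''+\big(4-2\theta_i^2-2\theta_i^3\big)u_-''+\Big(2\theta_i^3-2\theta_i^2+4\sum_{j=i}^{n+N}\theta_j^4\frac{s_j}{Ns_i}\Big)u_+''.
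\label{Dx}
\end{equation}
The coefficient of $u_-''$ is nonnegative. So is that of $u_+''$, as we now check from (\ref{switch}). This is clear if $\theta_i^2=0$. Otherwise $U_i<9$. If $V_i\le1$, then $\theta_i^3=1$, which suffices. If $V_i>1$, then $V_j>1$ and $\theta_j^4=1$ for all $j\ge i$, so the last term of the coefficient is at least $2$ by (\ref{geo}).

At $y_i$, the third switch contributes at least $-(2+\tau)u''(\zeta_i)$, which the term $3u$ in $\ell^y$ offsets. The contribution of the fourth switch is nonnegative. Therefore
\begin{equation}
D_{x_i}\ge h_{0,\tau}''(\xi_i)+\theta_i^2h_{\tau,2}''(\xi_i),\qquad D_{y_i}\ge\ind_{\{|\zeta_i|<2\}}.
\label{diag}
\end{equation}

{\it The links.} Take a direction $(a,b)\in\R^n\times\R^n$, and put $a_0=b_0=0$. By (C1) and (C3), the $j$-th link in $x$ contributes at least
\[
-\tfrac12\theta_j^1\big(a_{j-1}^2\ind_{\{|\xi_{j-1}|<2\}}+a_j^2\ind_{\{|\xi_j|<2\}}\big)
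\]
to the quadratic form of $J$. The total charge against $a_i^2$ is thus at most $\frac12(\theta_i^1+\theta_{i+1}^1)\ind_{\{|\xi_i|<2\}}$. If this is positive, then $U_i<3$, because $U_i\le U_{i+1}$. In that case $\theta_i^2=1$, and (\ref{diag}) gives $D_{x_i}\ge1$. Likewise, the links in $y$ charge at most $\ind_{\{|\zeta_i|<2\}}\le D_{y_i}$ against $b_i^2$. Hence $D+J\succeq0$, and $G$ is convex.

{\it The upper bound.} By (C1), (\ref{dU}) and (\ref{geo}), $D+J$ is tridiagonal with entries bounded by an absolute constant. It remains to bound $S$. For a unit direction $e=(a,b)$, the number $e^TSe$ is the sum of $(s_j\grad X_j^k\cdot e)^2$ over the pairs $(j,k)$ with $0<X_j^k<1$.

The quantity $s_j\grad X_j^k\cdot e$ is a combination, with absolutely bounded coefficients, of $a_{j-1}$, $a_j$, $b_j$, $s_j\grad U_j\cdot e$ and $s_j\grad V_j\cdot e$. The squares of the first three sum over $j$ to at most $2$. For the fourth, we use $(u')^2\le2u$ and $s_i\ge s_j$ for $i\le j$:
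\[
(s_j\grad U_j\cdot e)^2\le\frac{\tau^2}{N^2}\sum_{i\le\min(j,n)}u'(\xi_i)^2\le\frac{2\tau}NU_j.
\]
For each $k$, the condition $0<X_j^k<1$ forces $U_j\le\Gamma$. Since $U_{j-1}\le qU_j$, the values $U_j$ that are at most $\Gamma$ sum to at most $N\Gamma$. So these squares sum to at most $2\tau\Gamma$. The fifth quantity occurs only for $k=3,4$. There $0<X_j^k<1$ forces $V_j\le\Gamma$, and the same argument applies. Hence $\|S\|$ is bounded by an absolute constant.

\head{Proof of Lemma 3.} Exchanging $x$ and $y$ exchanges the two nodes and preserves $W_{r+1}$ and $\Wt_r$. So it is enough to treat node 1. Let
\[
z=\grad f_1(w)-\grad f(w)=\tfrac12\grad\big[G(x,y)-G(y,x)\big].
\]
Let $v$ minimize $f_1(v)-z\cdot v$ over the subspace $W_{r+1}$. Then
\begin{equation}
\lambda v+\grad G(v)=z
\label{foc}
\end{equation}
holds in the coordinates $x_i,y_i$ with $i\le r+1$. We will show that it holds in all other coordinates too, which proves that $T_1(w)=v$. We write $\xi_i(w)$, $U_j(v)$ and so on to show the point of evaluation.

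{\it Step 1: the vector $z$.} The weight $\theta_i^3$ is unchanged when $x$ and $y$ are exchanged, so it cancels when (\ref{dy}) at $(y,x)$ is subtracted from (\ref{dx}) at $(x,y)$. Also $h_{0,2}=h_{0,\tau}+h_{\tau,2}$. Hence, if $|\xi_i(w)|\le2$,
\begin{equation}
\frac{2z_{x_i}}{s_i}=(\theta_i^2-1)h_{\tau,2}'(\xi_i)+(1+\theta_i^1)c_2(\xi_{i-1},\xi_i)+q^2(1+\theta_{i+1}^1)c_1(\xi_i,\xi_{i+1}),
\label{tilt}
\end{equation}
with the right side evaluated at $w$. The same formula with $x$ and $y$ exchanged gives $-2z_{y_i}/s_i$. Since $w\in\Wt_r$ and $h_{\tau,2}'$ vanishes on $[-\tau,\tau]$, (C1) and (C2) give
\begin{equation}
z_{x_i}=z_{y_i}=0\quad\text{for }i\ge r+2,\qquad |z_{y_{r+1}}|\le s_{r+1}/6.
\label{zchain}
\end{equation}

{\it Step 2: $|\zeta_i(v)|<3$ for all $i$, and so $V_j(v)=0$ for all $j$.} By (\ref{force}), $|z_{y_i}|\le(F/2+K)s_i$. Suppose $|\zeta_i(v)|\ge3$, so that $i\le r+1$. By (\ref{force}), the $y_i$ coordinate of the left side of (\ref{foc}) then has absolute value at least $(F-K)s_i$. This is impossible, because $F>4K$.

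{\it Step 3: $U_{r+1}(v)\ge40$.} Suppose instead that $U_{r+1}(v)<40$. We will find $i\le r+1$ with
\begin{equation}
|\xi_i(v)|\ge8\tau/\lambda=48N/\tau.
\label{far}
\end{equation}
Since $u(s)\ge|s|-4$, this gives $U_{r+1}(v)\ge U_i(v)\ge48-4\tau/N>40$, a contradiction.

First suppose that $|\xi_i(w)|\ge3$ for some $i$. Then $i\le r$, and (\ref{force}) gives $|z_{x_i}|\ge(F/2-K)s_i$. By (\ref{foc}) and (\ref{force}), $\lambda|\xi_i(v)|\ge F/2-2K=1$, which implies (\ref{far}).

Otherwise $U_j(w)=0$ for all $j$, so all the weights $\theta_j^1$ and $\theta_j^2$ equal $1$ at $w$. Let $i\ge1$ be the first index with $|\xi_i(w)|<1$. Then $i\le r+1$ and $|\xi_{i-1}(w)|\ge1$. From (\ref{tilt}), (C1) and (C2),
\begin{equation}
z_{x_i}\ge\nu s_i=16\tau s_i.
\label{push}
\end{equation}
We now bound $\partial G/\partial x_i$ at $v$ from above. Let $v'$ be $v$ with $\xi_i$ replaced by $\max\{\xi_i(v),4\}$. By convexity, the derivative at $v$ is at most the derivative at $v'$. At $v'$ the links, $\omega$ and $\eta$ contribute nothing. The terms $-U_j$ contribute at most $0$, and $\ell^x$ contributes $4\tau s_i$. Thus
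\begin{equation}
\frac{\partial G}{\partial x_i}(v)\le4\tau s_i+\frac4N\sum_{j\ge i}\theta_j^4(v')\,s_j.
\label{resist}
\end{equation}
Since $v\in W_{r+1}$ and $u(4)=\frac12$, for every $j$ we have
\[
s_jU_j(v')\le s_{r+1}U_{r+1}(v)+\frac{\tau s_i}{2N}\le41s_i.
\]
By Step 2, $V_j(v')=0$. So by (\ref{switch}), $\theta_j^4(v')>0$ requires $U_j(v')>41/\tau$, and hence $s_j<\tau s_i$. These $s_j$ sum to at most $N\tau s_i$. The right side of (\ref{resist}) is therefore at most $8\tau s_i$. With (\ref{foc}) and (\ref{push}) we get $\lambda\xi_i(v)\ge8\tau$, which is (\ref{far}).

{\it Step 4: the remaining coordinates.} By Step 3 and (\ref{switch}), $\theta_j^1=\theta_j^2=\theta_j^3=0$ at $v$ for all $j\ge r+1$. Put $\zeta=\zeta_{r+1}(v)$. By Step 2 we may use (\ref{dy}) in the $y_{r+1}$ coordinate of (\ref{foc}). With (C1) and (\ref{zchain}) this gives
\[
\big|\lambda\zeta+h_{0,2}'(\zeta)+Fh_{2,3}'(\zeta)\big|\le\tfrac16+\tfrac16+\tfrac16.
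\]
The left side is at least $\min\{|\zeta|,2\}$, so $|\zeta|\le\frac12$.

Now let $i\ge r+2$. At $v$ we have $\xi_i=\zeta_i=0$ and $|\zeta_{i-1}|\le\frac12$. Every term of (\ref{dx}) vanishes, and by (C2) so does every term of (\ref{dy}). By (\ref{zchain}), both sides of (\ref{foc}) are zero in the coordinates $x_i$ and $y_i$. This proves the lemma.

\head{Proof of Lemma 4.} On the box, $U_j=V_j=0$. So $X_j^4<0$, while $X_j^k\ge1$ and $\rho(X_j^k)=X_j^k-\frac12$ for $k\le3$. On $[-2,2]$ both $\omega+\ell^x$ and $\ell^y$ equal $s\mapsto s^2/2$. Hence, up to a constant,
\[
G(x,y)=\sum_{j=1}^ns_j^2\Big[\tfrac12(\xi_j^2+\zeta_j^2)-2\xi_j-2\zeta_j+c(\xi_{j-1},\xi_j)-c(\zeta_{j-1},\zeta_j)\Big].
\]
The links cancel in $f=\frac12(f_1+f_2)$. On the box, $f$ is thus a quadratic with Hessian $(1+\lambda)I$. Its stationary point, $\xi_j=\zeta_j=2/(1+\lambda)$, is interior to the box. By convexity this point is $w^\star$.

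Let $\bar w$ agree with $w^\star$ for $j\le r$, and have $\xi_j=\zeta_j=\tau$ for $j>r$. The gradient of $f$ at $\bar w$ is zero in the first group of coordinates and negative in the second. So $\bar w$ minimizes the convex function $f$ over $\Wt_r$. Its relative error is
\[
\Big(1-\frac{\tau(1+\lambda)}2\Big)^2\,\frac{q^{2r}-q^{2n}}{1-q^{2n}}\ \ge\ (1-\tau)^2(1-e^{-2})\,q^{2r}\ \ge\ \tfrac12q^{2r},
\]
where we used $n-r\ge N$.

\head{Proof of Theorem 5.} Let $C_0=1+6L_0/\tau^2$, $C\ge8C_0$ and $N=\lfloor\kappa/C_0\rfloor$. Then $2\le N\le\kappa$ and $N\ge\kappa/(2C_0)$. Multiply the functions (\ref{hard}) by $\sigma/\lambda$. This changes neither the maps $T_p$ nor relative errors. By Lemma 2 the scaled functions are $\sigma$-strongly convex, and their gradients are Lipschitz with constant $\sigma(1+L_0/\lambda)\le\sigma C_0N\le L$. So A1 holds, in dimension $2n\le2(R+\kappa)$.

We have $w^0\in W_0$. If $w^k\in W_k$ for all $k\le r$, where $r<R$, then Lemma 3 puts every $w_p^k$ with $k\le r$ in the subspace $W_{r+1}$. Hence $w^{r+1}\in W_{r+1}$. Now (\ref{main}) follows from Lemma 4 and
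\begin{equation}
q^{2r}\ge e^{-4r/N}\ge e^{-Cr/\kappa}.
\label{rate}
\end{equation}
Finally, Lemma 4 shows that $-\grad f(0)$ is a positive multiple of $w^\star$.

\head{Proof of Theorem 6.} We work with the unscaled functions. For every $w$, the point $T_1(w)$ satisfies (\ref{foc}) in all coordinates. By (\ref{force}), the coordinates with index $i$ of both $z$ and $\grad G$ are at most $(F+K)s_i$ in absolute value. Node 2 is symmetric. Since $\sum_is_i^2\le N$,
\[
\|T_p(w)\|\le\Lambda:=2(F+K)\sqrt{2N}/\lambda,
\]
and $1\le\Lambda^2\le C_1\kappa^3$ for an absolute constant $C_1$. By A1 and A2, the errors $e_p^r=w_p^r-T_p(w^r)$ satisfy
\[
\|e_p^r\|\le\sqrt{\delta\kappa}\,\|w^r-T_p(w^r)\|.
\]
As in (\ref{rate}), $s_n^2\ge e^{-4}e^{-CR/\kappa}$. So, if $C\ge9e^4C_1/\tau^2$, the hypothesis on $\delta$ gives $3B\Lambda\sqrt{\delta\kappa}\le\tau s_n/B$.

We show by induction that $w^r\in\Wt_r$ and $\|w^r\|\le2B\Lambda$ for $r\le R$. This is clear for $r=0$. Suppose it holds up to some $r<R$. For $k\le r$ we then have $T_p(w^k)\in W_{r+1}$ by Lemma 3, and
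\[
\|e_p^k\|\le3B\Lambda\sqrt{\delta\kappa}\le\tau s_n/B\le\Lambda.
\]
Thus $\|w^{r+1}\|\le2B\Lambda$. Moreover, $w^{r+1}$ is within distance $\tau s_n$ of $W_{r+1}$, so it lies in $\Wt_{r+1}$. Lemma 4 and (\ref{rate}) finish the proof.

\head{Proof of Theorem 7.} Take $N$ as in the proof of Theorem 5, so that $m\ge2n+R+1$. Write (\ref{hard}) as $f_p=\frac\lambda2\|\cdot\|^2+G_p$. For a matrix $Q\in\R^{m\times2n}$ with orthonormal columns, let
\[
f_p^Q(w)=\frac\lambda2\|w\|^2+G_p(Q^Tw).
\]
After scaling by $\sigma/\lambda$, these functions satisfy A1. By (\ref{opt}), their local minimizers are $QT_p(Q^Tw)$. Their average satisfies $f^Q(w)\ge f(Q^Tw)$, $f^Q(0)=f(0)$ and $\min f^Q=f^\star$.

We choose $Q$ as the master runs. When it announces $w^r$ with $r<R$, choose the two columns for $x_{r+1}$ and $y_{r+1}$ orthogonal to the earlier columns and to $w^0,\ldots,w^r$. When it announces $w^R$, choose all remaining columns in the same way. The dimension leaves room for these choices.

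Whatever the later choices are, $Q^Tw^r\in W_r$. By Lemma 3, the replies in round $r$ involve only columns that have already been chosen. All later columns are orthogonal to the queries and replies of rounds $0,\ldots,r$, so the values of $f^Q$ on their span are also already determined. The master therefore produces the same sequence when it is run on the final problem. Since $Q^Tw^r\in W_r$, Lemma 4 and (\ref{rate}) give (\ref{main}).

\end{document}
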